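\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Noise Tolerance Over Arbitrary Families of Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk minimization is called noise tolerant if corrupting the training labels does not change the accuracy, on uncorrupted data, of the classifier learnt. The log loss and the exponential loss lack this property over linear classifiers, but have it over the family of all functions. We ask which other families make them noise tolerant. Our only assumption on a family is that it is closed under adding constants. We show that either loss is tolerant to uniform noise if and only if the family is, up to pointwise closure, the set of all functions that are monotone for some preorder. These are also the only families over which the two losses recover separable labels under non-uniform noise, and the only ones over which their minimizers always minimize the 0-1 risk. We close with consequences for feature maps, neural networks and decision trees.
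\end{abstract}

\section{Introduction}
The class labels in a training set are often wrong, and one would like a learning method whose accuracy is unaffected by this. Manwani and Sastry \cite{MS} made the requirement precise for risk minimization and called it noise tolerance. They showed that the 0-1 loss tolerates uniform noise and, on separable data, also noise whose rate depends on the feature vector. For linear classifiers, they showed that the squared error loss tolerates only uniform noise, and that the exponential, log and hinge losses tolerate neither.

A risk minimization method consists of a loss function and a family of classifiers. Remark~2 of \cite{MS} raises the role of the family, suggesting that the positive result for squared error does not depend on it. The negative results certainly do depend on it. If all functions are allowed, then minimizing the log loss gives the Bayes classifier with or without noise. One may therefore hope that a well chosen feature map, network architecture or norm constraint would make the log loss noise tolerant.

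Here we determine all families with a bias term for which this happens. They are the families of isotonic regression, which consist of all functions preserving a fixed preorder on the feature space. Over these families, minimizing the log loss also minimizes the 0-1 loss. Thus the log loss is noise tolerant only where it solves the 0-1 problem exactly. The same holds for the exponential loss. We do not assume that the family is convex, smooth, finitely parametrized or closed under scaling.

Section~II reviews earlier work and gives the definitions. Section~III proves the characterization. Section~IV applies it to some familiar families, and Section~V concludes.

\section{Noise Tolerance Over a Family}
Most work on noise tolerance varies the loss function. Long and Servedio \cite{LS} showed that every convex potential loss fails under uniform noise on a particular linear problem. Ghosh et al.\ \cite{GMS} showed that a loss is tolerant over every family if its values on the two labels have a constant sum. Van Rooyen et al.\ \cite{VMW} proved that this condition is necessary for a stronger form of tolerance.

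The known results that vary the family are sufficient conditions or individual counterexamples. Every classification calibrated loss is tolerant over the family of all functions \cite[Prop.~2]{VMW}. The squared error loss is tolerant to uniform noise over any family closed under positive scaling \cite[Cor.~1]{SAI}. Mansour et al.\ \cite{MNW} attribute the failure in \cite{LS} to the linear family, and show that boosting with several other models succeeds on that data set. On the other hand, the entropy criterion for splitting a tree node is not tolerant \cite{GMS2}. It is classical that isotonic regression is optimal for all Bregman losses at once, and this fails for unimodal regression \cite{BBBB,JMZ}. Kitagawa et al.\ \cite{KST} give conditions on a family under which the hinge loss minimizes the 0-1 risk. To our knowledge, no earlier result identifies all the families over which the log or exponential loss is tolerant.

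Let $\FF$ be a nonempty family of real functions on a set $X$. A function $f$ assigns the label $+1$ to $x$ if $f(x)>0$, and $-1$ otherwise. \emph{We assume throughout that $\FF$ has a bias term}, that is, $f+b\in\FF$ for all $f\in\FF$ and $b\in\RR$.

We consider distributions whose feature vectors lie in a finite set $S\subseteq X$, and write $i,j,k$ for points of $S$. Such a distribution is given by masses $p_i>0$ and label means $m_i=E[y\mid x=i]$. As in \cite{VMW}, the noise-free label may be random given the feature vector. The error rate of $f$ on noise-free data is
\begin{equation}\label{err}
\err(f)=\frac12+\frac12\sum_{i\in S}p_im_i-\sum_{i:\,f_i>0}p_im_i .
\end{equation}
Flipping the label at $i$ with probability $\eta_i<1/2$ replaces $m_i$ by $(1-2\eta_i)m_i$. The noise is \emph{uniform} if $\eta_i=\eta$ for all $i$.

For a loss $\phi(yf(x))$, let $R$ and $R^\eta$ be the risks under the noise-free and noisy labels. The log loss is $\phi(z)=\ln(1+e^{-z})$ and the exponential loss is $\phi(z)=e^{-z}$. We take minimizers in $\FF_S$, the closure in $\RR^S$ of the restrictions of members of $\FF$ to $S$.

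{\bf Definition 1}: A loss is \emph{tolerant to uniform noise over $\FF$} if the minimizers of $R$ and of $R^\eta$ give the same set of values of $\err$, for every finitely supported distribution and every $\eta<1/2$ for which both risks have minimizers.

For non-uniform noise we ask for the guarantee that \cite[Thm.~1(ii)]{MS} gives for the 0-1 loss. Call labels $y\in\{-1,1\}^S$ \emph{separable} if some $f\in\FF_S$ has $y_if_i>0$ for all $i$.

{\bf Definition 2}: A loss is \emph{tolerant to non-uniform noise over $\FF$} if every minimizer of $R^\eta$ has $\err=0$, for all finite $S$, all masses, all separable labels and all rates $\eta_i\in(0,1/2)$.

Every family induces a preorder on $X$: we write $x\preceq x'$ if $f(x)\le f(x')$ for all $f\in\FF$. Two points are \emph{equivalent} if each precedes the other. Let $K_S$ be the cone of all order preserving functions on $S$, so that $\FF_S\subseteq K_S$. A set $A\subseteq S$ is an \emph{upper set} if its indicator $\one_A$ is in $K_S$. The \emph{level sets} of $f$ are the sets $\{i:f_i>t\}$ other than $\emptyset$ and $S$.

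{\bf Definition 3}: $\FF$ is a \emph{monotone family} if $\FF_S=K_S$ for every finite $S$.

Examples are all functions on $X$, all functions constant on the cells of a fixed partition, and all coordinatewise nondecreasing functions on $\RR^d$. The increasing affine functions on $\RR$ do not form a monotone family, because they omit most increasing functions.

\section{Characterization of Noise Tolerant Families}
We first recall why monotone families are tolerant. We then prove the converse for each kind of noise.

\subsection{Monotone Families}
The following is a form of the classical property of isotonic regression \cite{BBBB,JMZ}. We include its short proof.

\begin{theorem}\label{suff}
Let $\FF$ be a monotone family, and let $\phi$ be convex and differentiable at $0$ with $\phi'(0)<0$. Then every minimizer of the risk also minimizes the 0-1 risk under the same distribution. Hence the loss is tolerant to both uniform and non-uniform noise over $\FF$.
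\end{theorem}
\begin{IEEEproof}
The risk is $\sum_ip_i\ell_i(f_i)$, where $\ell_i$ is convex and $\ell_i'(0)=m_i\phi'(0)$. Let $f$ be a minimizer, let $P=\{f>0\}$, and let $A$ be any upper set. For small $\epsilon>0$ we have $f-\epsilon\one_P\in K_S$. Adding $\epsilon\one_{A\cup P}$ or $\epsilon\one_{A\cap P}$ shows that $f+\epsilon\one_{A\setminus P}$ and $f-\epsilon\one_{P\setminus A}$ lie in $K_S$. Neither change can lower the risk.

The one-sided derivatives of $\ell_i$ at $f_i$ are at most $\ell_i'(0)$ outside $P$ and at least $\ell_i'(0)$ on $P$. Therefore
\[
\sum_{i\in A\setminus P}p_im_i\le0\le\sum_{i\in P\setminus A}p_im_i .
\]
So $P$ maximizes $\sum_{i\in A}p_im_i$ over upper sets, and by (\ref{err}) it minimizes the 0-1 risk. Uniform noise multiplies this sum by a positive constant and leaves its maximizers unchanged. For separable labels under non-uniform noise, its only maximizer is $\{i:y_i=1\}$.
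\end{IEEEproof}

\subsection{Uniform Noise}
Our main result is the following converse.

\begin{theorem}\label{main}
Consider the log loss or the exponential loss, and suppose that $\FF$ is not a monotone family. For every $\eta_0\in(0,1/2)$ there are a finitely supported distribution and a uniform noise rate $\eta\in(0,\eta_0)$ such that $R$ and $R^\eta$ have unique minimizers $f^*$ and $f^*_\eta$, neither has a zero entry, and $\err(f^*)\ne\err(f^*_\eta)$.
\end{theorem}

For the rest of this subsection we fix $\eta_0$ and assume that no such example exists. We prove $\FF_S=K_S$ by induction on $|S|$. The case $|S|=1$ follows from the bias term. We first show that noise cannot change the sign of a minimizer. Applying this at very small scales, we find that membership in $\FF_S$ depends only on how the values of a function are ordered. We then show that no ordering allowed by $K_S$ can be missing.

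We use the standard weight function form of the losses \cite{RW}. Put $g_i=\tanh(f_i/2)$ and $\beta=1$ for the log loss. Put $g_i=\tanh f_i$ and $\beta=3/2$ for the exponential loss. Then $\FF_S$ becomes a relatively closed subset $G$ of the cube $Q=(-1,1)^S$. Differentiation shows that for $m\in Q$ the risk is, up to an additive constant,
\[
J_{p,m}(g)=\sum_ip_iD(m_i,g_i),\qquad
D(m,g)=\int_m^g(u-m)w(u)\,du,\qquad w(u)=(1-u^2)^{-\beta}.
\]
There is no need to normalize $p$. Scalar functions act on vectors entry by entry. The bias term makes $G$ invariant under $\sigma_\tau(u)=(u+\tau)/(1+\tau u)$ for $|\tau|<1$.

We have $D(m,g)\ge(g-m)^2/2$. Also, $D(m,g)$ increases strictly as $g$ moves away from $m$, and tends to infinity as $|g|\to1$, locally uniformly in $m$. Hence the set $M(p,m)$ of minimizers of $J_{p,m}$ over $G$ is nonempty, compact and upper semicontinuous in $m$.

\begin{lemma}\label{signs}
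Let $m,m'\in Q$ be positive multiples of each other, and let $k\in S$. It is impossible that $g_k>0$ for all $g\in M(p,m)$ while $g_k<0$ for all $g\in M(p,m')$.
\end{lemma}
\begin{IEEEproof}
Fix $p$. We first show that for almost every $m$, the set $M(p,m)$ is a single point with no zero entry. Obtain $\tilde m$ from $m$ by increasing the $i$-th entry, and let $g\in M(p,m)$ and $\tilde g\in M(p,\tilde m)$. As a function of $h$,
\begin{equation}\label{difference}
J_{p,\tilde m}(h)-J_{p,m}(h)=\mbox{const}-p_i(\tilde m_i-m_i)\int_0^{h_i}w(u)\,du .
\end{equation}
Adding the two optimality inequalities gives $\tilde g_i\ge g_i$. If equality held, then $g$ would minimize both risks. Both would then have zero derivative along $\tau\mapsto\sigma_\tau(g)$ at $\tau=0$, whereas (\ref{difference}) has a nonzero derivative there. So $\tilde g_i>g_i$.

Thus, on each line parallel to the $i$-th axis, $\{g_i:g\in M(p,m)\}$ is a single nonzero number for all but countably many $m$. The exceptional set is Borel by upper semicontinuity, and Fubini's theorem proves the assertion.

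Now fix $\rho\in(1-2\eta_0,1)$. For almost every $m$, both $M(p,m)$ and $M(p,\rho m)$ are single points without zero entries, and no nonempty signed sum of the numbers $p_im_i$ vanishes. By our assumption the two minimizers have equal error rates. By (\ref{err}) they therefore have the same signs. Every $\rho\in(0,1)$ is an integer power of a number in $(1-2\eta_0,1)$, so this conclusion holds for each $\rho\in(0,1)$ and almost every $m$. By upper semicontinuity, a violation of the lemma would persist on an open set of $m$, which is impossible.
\end{IEEEproof}

Since $G$ need not be smooth, we study it through tangent sets. A \emph{tangent set} of $G$ at $c\in G$ is a Painlev\'e--Kuratowski limit $T$ of the sets $(G-c)/\epsilon_n$, for some $\epsilon_n\downarrow0$. This means that every point of $T$ is the limit of a sequence $z^n\in(G-c)/\epsilon_n$, and every limit point of such a sequence is in $T$. Tangent sets exist at every $c\in G$ \cite[Thm.~4.18]{RoW}. They are closed and contain $0$.

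For $U\subseteq S$, let $T_U$ be the closure of the projection of $T$ on $\RR^U$. For positive weights $q$, let $\Pi_q(a)$ be the set of minimizers of $\sum_iq_i(z_i-a_i)^2$ over $z\in T$. This is a single point for almost every $a$, because the distance to a closed set is differentiable almost everywhere. We need two further facts.

(F1) \emph{If $m^n=c+\epsilon_na+o(\epsilon_n)$ and $g^n\in M(p,m^n)$, then $(g^n-c)/\epsilon_n$ is bounded and its limit points lie in $\Pi_q(a)$, where $q_i=p_iw(c_i)$.} Boundedness follows by comparing $g^n$ with $c$ and using $D(m,g)\ge(g-m)^2/2$. The rest follows because $\epsilon_n^{-2}J_{p,m^n}(c+\epsilon_nz)$ tends to $\frac12\sum_iq_i(z_i-a_i)^2$ uniformly for bounded $z$.

(F2) \emph{Let $V$ be a smooth vector field on $Q$ such that, for each $c\in G$, the vector $V(c)$ lies in a tangent set at $c$. Then a forward trajectory of $V$ starting in $G$ stays in $G$ as long as it stays in $Q$.} This is Nagumo's invariance theorem \cite{Nag}.

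\begin{lemma}\label{affine}
If $c\in G$, $\alpha>0$, $\gamma\in\RR$ and $\alpha c+\gamma\in Q$, then $\alpha c+\gamma\in G$.
\end{lemma}
\begin{IEEEproof}
Let $T$ be a tangent set at any $c\in G$. Let $W$ be the space of vectors $P(c)$, where $P$ is a polynomial of degree at most two. We show that $T+W=T$. Put
\[
v^0=1-c^2,\qquad v^k=(c-c_k)(1-c_kc)\quad(k\in S).
\]
Invariance of $G$ under $\sigma_{\epsilon_n\tau}$ gives $T+\tau v^0=T$ for every real $\tau$.

\emph{Claim.} For all $z\in T$, $\lambda\in\RR$, $k\in S$ and positive $q$, some point of $\Pi_q(z+\lambda v^k)$ has $k$-th entry $z_k$.

The map $\sigma_{-c_k}$ sends $c$ to a point $c'\in G$ with $c'_k=0$. Its derivative at $c$ is a positive diagonal matrix, which sends $T$ to a tangent set at $c'$ and $v^k$ to $(1-c_k^2)c'$. Since $q$ and $\lambda$ are arbitrary, it suffices to prove the claim when $c_k=0$. Then $v^k=c$ and $v^0_k=1$.

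Take $a$ such that $\Pi_q(a)=\{\pi\}$ and $\Pi_q(a+\lambda c)=\{\pi'\}$ are single points. Adding $\tau v^0$ to $a$ adds it to both $\pi$ and $\pi'$. If $\pi_k\ne\pi'_k$, choose $\tau$ so that $\pi_k+\tau$ and $\pi'_k+\tau$ have opposite signs. Apply (F1), with $p_i=q_i/w(c_i)$, to
\[
m^n=c+\epsilon_n(a+\tau v^0)\quad\mbox{and}\quad
(1+\epsilon_n\lambda)m^n=c+\epsilon_n(a+\lambda c+\tau v^0)+o(\epsilon_n).
\]
For large $n$, the two sets of minimizers have opposite signs at $k$, contrary to Lemma~\ref{signs}. So $\pi_k=\pi'_k$. Now let $a\to z$ through such points. Then $\pi\to z$, and $\pi'$ has a limit point in $\Pi_q(z+\lambda c)$. This proves the claim.

We next show, by induction on $|U|$, that $T_U$ is invariant under translation by $W|_U$. For $|U|=1$, invariance along $v^0$ gives $T_U=\RR$. Let $|U|\ge2$, $k\in U$, $z\in T$ and $a=z+\lambda v^k$. By induction, $a|_{U\setminus k}\in T_{U\setminus k}$. Take $q_i=1$ on $U\setminus k$ and $q_i=\delta$ elsewhere. As $\delta\to0$, the weighted distance from $a$ to $T$ tends to zero. The minimizers given by the claim therefore converge to $a$ on $U\setminus k$, and their $k$-th entry is $z_k=a_k$. Hence $a|_U\in T_U$.

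So $T_U$ is invariant along $v^0|_U$ and along $v^k|_U$ for each $k\in U$. These vectors span $W|_U$. This is clear if $c$ is constant on $U$. Otherwise it follows from the identity $(u-t)(1-tu)=(1+t^2)u-t(1+u^2)$, because $t/(1+t^2)$ is injective on $(-1,1)$ and the polynomials $1-u^2$, $u$, $1+u^2$ span the quadratics. This completes the induction.

In particular $W\subseteq T$, so (F2) applies to $V(g)=(\alpha-1)g+\gamma$. The segment from $c$ to $\alpha c+\gamma$ lies in $Q$ and is a trajectory of this field.
\end{IEEEproof}

The \emph{blocks} of a vector $c$ are the maximal subsets of $S$ on which $c$ is constant.

\begin{lemma}\label{product}
Every tangent set $T$ at $c\in G$ is the product of the sets $T_B$ over the blocks $B$ of $c$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{affine}, $T$ is invariant under adding constants. Fix $k$, let $B_k$ be its block, and put $c'=(c-c_k)/2$. By the same lemma, $T$ is also the tangent set at $c'$ along $\epsilon_n/2$, and at $c'/2$ along $\epsilon_n/4$. Put $\omega_i=w(c'_i/2)/w(c'_i)$. Then $\omega_i=1$ on $B_k$ and $\omega_i<1$ elsewhere.

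Given $q$, take $p_i=q_i/w(c'_i)$. Apply (F1) to $m^n=c'+(\epsilon_n/2)(a+\tau)$ and to $m^n/2$. The limiting weights are $q$ and $q\omega$. Since $c'_k=0$ and $\tau$ is arbitrary, Lemma~\ref{signs} shows as before that $\Pi_q(a)$ and $\Pi_{q\omega}(a)$ have the same $k$-th entry whenever both are single points.

Iterate this, starting from unit weights. For almost every $a$, the Euclidean nearest point $\pi$ to $a$ in $T$ has the same $k$-th entry as $\Pi_{\omega^N}(a)$, for every $N$. Hence, for every $z\in T$,
\[
(\pi_k-a_k)^2\le\sum_i\omega_i^N(z_i-a_i)^2\longrightarrow\sum_{i\in B_k}(z_i-a_i)^2\qquad(N\to\infty).
\]
Taking the infimum over $z$ and summing over $k$ gives
\[
\dist(a,T)^2\le\sum_k\dist(a|_{B_k},T_{B_k})^2 .
\]
By continuity this holds for every $a$, which proves the lemma.
\end{IEEEproof}

Call a chain of nonempty proper subsets of $S$ \emph{admissible} if its members are all level sets of a single element of $\FF_S$.

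\begin{lemma}\label{chains}
(i) $\FF_S$ is closed under composition with nondecreasing maps. Thus $f\in\FF_S$ if and only if its chain of level sets is admissible.
(ii) If $A_1\subset\dots\subset A_r$ and $A_r\subset\dots\subset A_s$ are admissible, then so is $A_1\subset\dots\subset A_s$.
\end{lemma}
\begin{IEEEproof}
(i) Each $T_B$ contains the constants. By Lemma~\ref{product}, $T$ therefore contains $\theta(c)$ for every scalar function $\theta$. So (F2) applies to $V(g)=\theta(g)$ for every smooth $\theta$. By choosing the support of $\theta$, we can move the value on one block anywhere between the neighbouring values while keeping the other blocks fixed. Finitely many such moves reach any vector in $Q$ with the same ordering and ties as $c$. Since $G$ is relatively closed, adjacent blocks can also be merged.

(ii) Let $T$ be a tangent set at $c=\frac12\one_{A_r}$. By (i), it contains $\sum_{l\le r}\one_{A_l}$ and $\sum_{l\ge r}\one_{A_l}$. By Lemma~\ref{product}, it contains the vector $z$ that agrees with the first on $A_r$ and with the second elsewhere. So $c+\epsilon_nz^n\in G$ for some $z^n\to z$. For large $n$, every $A_l$ is a level set of this vector.
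\end{IEEEproof}

The last step uses two more observations.

(F3) \emph{Let $U\subseteq S$, and suppose that the slice $Z=\{g\in G: g=m\mbox{ outside }U\}$ is nonempty. Fix the masses on $U$ and let the other masses tend to infinity. Then the minimizers stay in a compact subset of $Q$, and their limit points minimize the risk over $Z$.} This holds because the minimum risk is at most the minimum over $Z$, which does not depend on the large masses.

(F4) \emph{Every $h\in K_{S\setminus j}$ extends to an element of $\FF_S$ whose value at $j$ is one of the values of $h$.} By the induction hypothesis, some element of $\FF_S$ is as close to $h$ on $S\setminus j$ as we wish. Rounding its entries to the nearest value of $h$ is a nondecreasing map, so Lemma~\ref{chains}(i) applies.

\begin{lemma}\label{ties}
(i) If $A$ is an upper set, then $\one_A\in\FF_S$.
(ii) If $A\subset A'$ are nonempty proper upper sets differing by one point, then the chain $A\subset A'$ is admissible.
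\end{lemma}
\begin{IEEEproof}
(i) Suppose not. Then $A$ is nonempty and proper, and is not a level set of any element of $G$. For $|S|=2$ this contradicts the definition of $\preceq$. So $|S|\ge3$. Replacing $\FF$ by $-\FF$ and $A$ by its complement if necessary, we may take distinct $j,k\in A$. Applying (F4) to the restriction of $\one_A$ gives $\one_{A\setminus j}\in\FF_S$. In particular, $A\setminus j$ is an upper set.

For $s\in(0,1)$, let $m$ equal $1/2$ on $A\setminus j$, $1/4$ at $j$, and $-s$ outside $A$. Consider the slice $Z$ with $U=\{j,k\}$. Since $A$ is not a level set, every $g\in Z$ has $g_j\le-s$ or $g_k\le-s$. Let $g^j$ and $g^k$ be obtained from $m$ by changing the $j$-th and the $k$-th entry, respectively, to $-s$. Then $g^j\in Z$, because its only level set is $A\setminus j$. Also $g^k\in Z$, by (F4) applied to the order preserving vector $m|_{S\setminus k}$.

Hence the unique minimizer over $Z$ is $g^j$ if $p_jD(1/4,-s)<p_kD(1/2,-s)$, and is $g^k$ under the reverse strict inequality. These two vectors have opposite signs at $j$. The same description holds for $\rho m$, with all values multiplied by $\rho$. By (F3) and Lemma~\ref{signs}, the ratio $D(\rho/4,-\rho s)/D(\rho/2,-\rho s)$ cannot depend on $\rho\in(0,1]$, since otherwise we could choose $p_k/p_j$ strictly between two of its values. Letting $\rho\to0$ gives
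\[
\frac{D(1/4,-s)}{D(1/2,-s)}=\Big(\frac{s+1/4}{s+1/2}\Big)^2\qquad\mbox{for all }s\in(0,1).
\]
Since $w$ is not integrable at $-1$, we have $D(t,-s)\sim(1+t)\int_{-s}^0w$ as $s\to1$. So the left side tends to $5/6$ and the right side to $25/36$, a contradiction.

(ii) Suppose not, and let $A'\setminus A=\{j\}$. For $s\in(1/2,1)$, let $m$ equal $1/2$ on $A$, $-1/2$ at $j$, and $-s$ outside $A'$. By (i), the slice for $\rho m$ with $U=\{j\}$ contains the points with $g_j=-\rho s$ and $g_j=\rho/2$. By our supposition it contains no point between them. So its minimizer is one of these two, according to the sign of
\[
D(-\rho/2,\rho/2)-D(-\rho/2,-\rho s)=\rho^2\int_{-s}^{1/2}\Big(u+\frac12\Big)w(\rho u)\,du .
\]
For $s$ close to $1$, this is negative at $\rho=1$. For the same $s$ it is positive when $\rho$ is small. With (F3), this contradicts Lemma~\ref{signs}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
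If $S$ contains two equivalent points, then all elements of $\FF_S$ and $K_S$ take equal values on them, and $\FF_S=K_S$ follows from the induction hypothesis. Otherwise $\preceq$ is a partial order on $S$. Given $h\in K_S$, list $S$ in decreasing order of $h$, breaking ties so that every initial segment is an upper set. By Lemma~\ref{ties} and repeated use of Lemma~\ref{chains}(ii), the nonempty proper initial segments form an admissible chain. This chain contains all level sets of $h$, so $h\in\FF_S$. Hence $\FF$ is a monotone family, contrary to the hypothesis of the theorem.
\end{IEEEproof}

{\bf Remark 1}: Theorem~\ref{main} needs noise-free labels that are random given the feature vector. On two points, the family $\{f:f_1-f_2\notin(10,11)\}$ is not monotone. Yet with deterministic labels and uniform noise, all its noisy minimizers have zero error. Indeed, the unconstrained minimizer is excluded only when it is $(t,-t)$ with $5<t<5.5$. Moving the entry of smaller mass towards zero by $2t-10<1$ then costs less than any change of sign.

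\subsection{Non-Uniform Noise}
Under non-uniform noise, deterministic labels suffice, and the squared error loss is covered as well.

\begin{theorem}\label{nonuni}
If the log loss or the exponential loss is tolerant to non-uniform noise over $\FF$, then $\FF$ is a monotone family. The same holds for the squared error loss if $\FF$ is closed under positive scaling.
\end{theorem}
\begin{IEEEproof}
Let $h$ be the minimizer of $R^\eta$ over all of $\RR^S$. Up to a constant, $R^\eta(f)=\sum_ip_i\Delta(h_i,f_i)$. Here $\Delta$ is continuous, $\Delta(t,t)=0$, and $\Delta(t,u)$ increases strictly to infinity as $u$ moves away from $t$. So (F3) holds in these coordinates too.

For the log and exponential losses, every $h$ without zero entries arises from the labels $\mbox{sign}(h_i)$ and suitable rates $\eta_i$. For the squared error loss this is true after scaling $h$, which only scales the minimizers. Call a set \emph{realizable} if it is $\emptyset$, $S$, or a level set of an element of $\FF_S$. Tolerance gives the following.

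($*$) \emph{If $h$ has no zero entry and $\{h>0\}$ is realizable, then for all masses, every minimizer has $h_if_i\ge0$ for all $i$.}

We again use induction on $|S|$, and may assume that no two points of $S$ are equivalent.

First suppose that an upper set $A$ is not realizable. As in Lemma~\ref{ties}(i), we may take distinct $j,k\in A$. By induction, some $f\in\FF_S$ is within $1/4$ of $\one_A$ on $S\setminus j$. Since $A$ is not realizable, $f_j\le1/4$. So $A\setminus j$ is realizable, and hence is an upper set.

Let $h$ equal $1$ on $A\setminus j$, $-1$ at $j$, and $-2$ outside $A$. Its restriction to $S\setminus k$ lies in $K_{S\setminus k}=\FF_{S\setminus k}$. So as $p_k\to0$ with the other masses fixed, the minimizers $f$ converge to $h$ on $S\setminus k$. Since $A$ is not realizable, they eventually satisfy $f_k\le\max_{i\notin A}f_i<0$. As $h_k=1$, this contradicts ($*$). Thus every upper set is realizable.

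Now suppose that $h\in K_S\setminus\FF_S$. Using the bias term, take $f\in\FF_S$ with $f\le h$. Raise its entries to those of $h$ one at a time, so that the raised points always form an upper set. All intermediate vectors lie in $K_S$. Some step, say at the point $k$, starts in $\FF_S$ and ends outside it. Let $f'$ be the last point of $\FF_S$ on the segment traced by that step. There is then an $r>0$ such that $f'+t\one_{\{k\}}\in K_S\setminus\FF_S$ for $0<t\le r$. By the bias term we may assume $f'_k=0$.

For small $\delta>0$, the vector $h^\delta=f'+2\delta\one_{\{k\}}-\delta$ is in $K_S$ and has no zero entry, so ($*$) applies to it. The slice for $h^\delta$ with $U=\{k\}$ contains the value $-\delta$ and no value in $(-\delta,r-\delta]$. For small $\delta$ we have $\Delta(\delta,-\delta)<\Delta(\delta,r-\delta)$, so $-\delta$ is the unique minimizer over the slice. By (F3), there are masses for which the minimizers have $f_k<0<h^\delta_k$. This contradicts ($*$).
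\end{IEEEproof}

\begin{corr}\label{equiv}
For the log loss or the exponential loss, and any family $\FF$ with a bias term, the following are equivalent.
\begin{enumerate}
\item The loss is tolerant to uniform noise over $\FF$.
\item The loss is tolerant to non-uniform noise over $\FF$.
\item For every finitely supported distribution, every minimizer of the risk minimizes the 0-1 risk over $\FF_S$.
\item $\FF$ is a monotone family.
\end{enumerate}
\end{corr}
\begin{IEEEproof}
Theorem~\ref{suff} shows that 4) implies 3). The end of its proof shows that 3) implies 1) and 2). Each of these implies 4), by Theorems~\ref{main} and~\ref{nonuni}.
\end{IEEEproof}

\section{Some Consequences and Examples}
Most families used in practice satisfy $\FF=-\FF$. The preorder is then an equivalence relation. The tolerant families of this kind are therefore those that are pointwise dense in the functions constant on the cells of one fixed partition.

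\begin{corr}
Let $\FF=-\FF$ have a bias term, and let its classifiers have VC dimension $d<\infty$. Then among any $d+1$ pairwise inequivalent points there is a distribution on which the log loss is not tolerant to uniform noise. The same holds for the exponential loss.
\end{corr}
\begin{IEEEproof}
For such a set $S$ we have $K_S=\RR^S$. Since $S$ is not shattered, $\FF_S\ne\RR^S$. Apply Theorem~\ref{main} with $X=S$.
\end{IEEEproof}

This covers polynomials of a fixed positive degree, ReLU networks of a fixed architecture with an affine output layer, and decision trees with a fixed number of leaves greater than one, all on Euclidean feature spaces. Theorem~\ref{main} also applies to a kernel machine with a norm bound and a free offset, unless all its functions are constant. There the differences $f_i-f_j$ are bounded, so $\FF_S$ is not a cone.

For a family that is linear in its parameters, we can add that noise is harmful, and at every rate.

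\begin{theorem}
Let $\FF$ be a linear space that contains the constants and is not a monotone family. For the log or exponential loss and every $\eta\in(0,1/2)$, there is a finitely supported distribution on which $f^*$ is Bayes optimal and $\err(f^*_\eta)>\err(f^*)$.
\end{theorem}
\begin{IEEEproof}
Take a minimal $S$ with $\FF_S\ne K_S$. No two of its points are equivalent, so $K_S=\RR^S$. By minimality, $\FF_S=\{f:a^Tf=0\}$, where all $a_i\ne0$, $\sum_ia_i=0$ and $|S|\ge3$.

Noise changes the unconstrained minimizer from $h$ to $\nu(h)$. For the exponential loss, $\nu(t)=\tanh^{-1}((1-2\eta)\tanh t)$, and for the log loss the same formula holds with both variables halved. In both cases $\nu$ is odd, and strictly concave for $t>0$.

There is an $f\in\FF_S$ with a zero entry, say $f_k$, and with $a^T\nu(f)\ne0$. If $|a_i|\ne|a_j|$ for some $i,j$, take $f_i=a_j$ and $f_j=-a_i$. Otherwise $|S|\ge4$, and we take $f_i=a_i$, $f_j=a_j$ and $f_l=-2a_l$ for three distinct points. In both cases the remaining entries are zero.

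Choose the noise-free labels so that the unconstrained minimizer is $f+\delta$. Then $f^*=f+\delta$ is Bayes optimal. The slice for the noisy problem with $U=\{k\}$ is a single point. Its $k$-th entry is $-\sum_{i\ne k}a_i\nu(f_i+\delta)/a_k$, which has a nonzero limit as $\delta\to0$. Take $\delta$ small and of the opposite sign to this limit. By (F3), there are masses for which $f^*_\eta$ disagrees with the Bayes classifier at $k$, where $m_k\neq0$.
\end{IEEEproof}

For nonlinear families the change in error can also be a decrease, as the next example shows. It is of the same kind as the example for the entropy criterion in \cite{GMS2}.

{\bf Example 1}: Let $\FF$ consist of the real valued decision stumps on the points $1<2<3$. Take masses $(4,1,4)/9$ and $P[y=1\mid x]=(0.05,0.35,0.70)$. Under the log loss, the least risk for a given split is the weighted entropy of its two sides.

(a) \emph{Without Noise:} The splits $\{1\},\{2,3\}$ and $\{1,2\},\{3\}$ have risks of about $4.089/9$ and $4.176/9$. The minimizer gives the labels $(-1,1,1)$ and has error $2.05/9$.

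(b) \emph{With Noise:} For $\eta=0.25$ the risks are about $5.776/9$ and $5.767/9$. The minimizer gives the labels $(-1,-1,1)$ and has error $1.75/9$.

{\bf Remark 2}: Corollary~\ref{equiv} does not extend to the hinge loss. The hinge risk of $f$ is at least twice the average of $\err(f-t)$ over $t\in(-1,1)$, with equality when $f$ takes only the values $\pm1$. So if a family contains $\mbox{sign}(f-t)$ along with $f$, as the stumps do, then every hinge minimizer minimizes the 0-1 risk. See \cite{KST} for results of this kind.

Table~\ref{tab} summarizes the position for families that are also closed under positive scaling.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Loss & Uniform noise & Non-uniform noise, separable labels\\ \hline
0-1 & all families \cite{MS} & all families \cite{MS}\\ \hline
Squared error & all families \cite{SAI} & monotone families only (Theorem~\ref{nonuni})\\ \hline
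Log, exponential & monotone families only (Theorem~\ref{main}) & monotone families only (Theorem~\ref{nonuni})\\ \hline
\end{tabular}
\end{center}
\caption{Tolerant families among those with a bias term that are closed under positive scaling}
\label{tab}
\end{table}

\section{Conclusion}
We have determined the families of classifiers with a bias term over which the log and exponential losses are noise tolerant. Under either noise model they are exactly the monotone families. The failure of these losses is thus not special to linear classifiers. A family that is closed under negation and separates points avoids it only by approximating every function on every finite set.

The results also separate these losses from the squared error loss. For squared error, tolerance to uniform noise is much easier to obtain than tolerance to non-uniform noise. For the log and exponential losses, tolerance to arbitrarily small uniform noise already implies the full guarantees of the 0-1 loss.

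Our theorems concern exact tolerance and do not say how large the change in error is. It would be useful to bound this change in terms of the distance from $\FF_S$ to $K_S$. We also leave open the classification for the hinge loss, and for families without a bias term.

\end{document}
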